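# Robust Maximization of Non-Submodular Objectives: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ items so that a monotone set function stays large after an adversary deletes $\tau$ of them. Bogunovic, Zhao and Cevher proved that their algorithm Oblivious-Greedy achieves a constant factor for a class of non-submodular objectives, even when $\tau$ is linear in $k$. We give a short, self-contained proof of their theorem. The effect of the deletions is captured by one counting inequality for sums of singleton values, which replaces the auxiliary ratio, the case distinction and the two balancing arguments of the original analysis. The resulting bound holds for every $k$ and has a better constant.

## 1 Introduction

Many selection tasks, such as choosing features or placing sensors, ask for a few items from a finite ground set $V$ that together have high utility:

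$$\max_{S\subseteq V,\ |S|\le k} f(S). \tag{1}$$

A selected feature may later be missing, and a sensor may fail. If up to $\tau$ items can be lost and we plan for the worst case, the task becomes

$$\max_{S\subseteq V,\ |S|\le k}\ \ \min_{E\subseteq S,\ |E|\le\tau} f(S\setminus E). \tag{2}$$

This note concerns Problem (2) for monotone objectives that need not be submodular.

**Background and related work.** For Problem (1), Greedy achieves the factor $1-1/e$ on submodular objectives [1], and $1-e^{-\gamma}$ on objectives with submodularity ratio $\gamma$ [2]. Problem (2) is due to Krause et al. [3]. In the submodular case, Orlin et al. [4] obtained the factor $0.387$ for $\tau=o(\sqrt k)$, and Bogunovic et al. [5] extended it to nearly linear $\tau$.

Tzoumas et al. [6] proposed to take the $\tau$ best singletons and run Greedy on the other items. They bounded the loss in terms of curvature, by letting the surviving singletons compensate for the deleted greedy items. Later work treats matroid constraints and sequential selection, with bounds for non-submodular objectives in terms of total curvature [7, 8].

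Bogunovic, Zhao and Cevher [9] take $\lceil\beta\tau\rceil$ singletons, with $\beta>1$. Their main theorem gives a factor that depends on four ratios of $f$ and covers the linear regime $\tau=\lceil ck\rceil$. We know of no other proof of it than theirs, which follows the scheme of [4, 5]. It derives three lower bounds on the surviving utility, two of them in terms of an unknown ratio $\mu$. It then separates the cases $\mu=0$ and $\mu\ne0$, balances two of the bounds over $\mu$, and balances the outcome against the third.

**Main contributions:**

- We prove the main theorem of [9] in full (Corollary 1), without relying on any outside result. The deletions are handled by one inequality for an additive function, Eq. (8).
- The proof gives more (Theorem 1). It multiplies the constant $P$ of [9] by $\beta/(\beta-1)$, and it applies to $\beta=1$, where the bound of [9] is zero.
- We show that the constant in our key lemma can be attained, and that Eq. (8) also yields the alternative guarantee of [9].

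## 2 Preliminaries

**Set function ratios.** Throughout, $f:2^V\to\mathbb R_+$ is monotone and $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$ and omit braces around singletons. The *weight* of a set is

$$w(A)=\sum_{v\in A}f(v).$$

The following parameters are those of [9], with denominators cleared.

**Definition 1.** The *submodularity ratio* $\gamma$, the *bipartite subadditivity ratio* $\theta$ and the *superadditivity ratio* $\check\nu$ are the largest numbers in $[0,1]$, and the *inverse curvature* $\check\alpha$ is the smallest number in $[0,1]$, such that

$$\sum_{v\in A}f(v\mid B)\ge\gamma f(A\mid B)\qquad\text{for disjoint }A,B, \tag{3}$$

$$f(A)+f(B)\ge\theta f(A\cup B)\qquad\text{for disjoint }A,B, \tag{4}$$

$$f(A)\ge\check\nu\, w(A)\qquad\text{for all }A, \tag{5}$$

$$f(v\mid C)\ge(1-\check\alpha)f(v\mid D)\qquad\text{for }C\subseteq D,\ v\notin D. \tag{6}$$

Adding the items of $A$ to $B$ one at a time, and applying (6) with $C=\emptyset$ to each, gives

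$$w(A)\ge(1-\check\alpha)f(A\mid B)\qquad\text{for disjoint }A,B. \tag{7}$$

**Greedy guarantee.** On a ground set $U\subseteq V$, Greedy starts from $G_0=\emptyset$ and forms $G_{i+1}$ by adding an item $v\in U\setminus G_i$ that maximizes $f(v\mid G_i)$. We include the classical analysis [1, 2].

**Lemma 1.** *Let $0\le m\le|U|$ and $n\ge1$. Every $X\subseteq U$ with $|X|\le n$ satisfies*

$$f(G_m)\ge\big(1-e^{-\gamma m/n}\big)f(X).$$

*Proof.* Let $\Delta_i=f(X)-f(G_i)$. For $i<m$, monotonicity, (3) and the greedy choice give

$$\gamma\Delta_i\le\gamma f(X\setminus G_i\mid G_i)\le\sum_{v\in X\setminus G_i}f(v\mid G_i)\le n(\Delta_i-\Delta_{i+1}).$$

Since $1-\gamma/n\ge0$, iterating gives $\Delta_m\le(1-\gamma/n)^m\Delta_0\le e^{-\gamma m/n}f(X)$. ∎

## 3 Algorithm and its Guarantees

Fix integers $0\le\tau<k\le|V|$ and a real $\beta\ge1$ with $\lceil\beta\tau\rceil\le k$. Ties in the algorithm may be broken arbitrarily.

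> **Algorithm 1** (Oblivious-Greedy [9])
>
> 1. Let $S_0$ consist of the $\lceil\beta\tau\rceil$ items of largest weight.
> 2. Let $S_1$ be the result of $k-\lceil\beta\tau\rceil$ steps of Greedy on $V\setminus S_0$.
> 3. Return $S=S_0\cup S_1$.

### 3.1 Approximation guarantee

Let $E\subseteq S$ be any set of at most $\tau$ items, and let $R=S\setminus E$ be the set of survivors. As in [9], the benchmark is a set $\mathrm{OPT}_{(k-\tau,V\setminus E)}$ that maximizes $f$ among the subsets of $V\setminus E$ of size at most $k-\tau$. Its value is at least the optimum of Problem (2), because $\tau$ deletions suffice to turn any feasible set into such a subset [4]. Put

$$\rho=\check\nu(1-\check\alpha),\qquad Q=\frac{\beta\rho}{1+(\beta-1)\rho},\qquad g=1-\exp\Big(-\gamma\,\frac{k-\lceil\beta\tau\rceil}{k-\tau}\Big).$$

**Intermediate result.** For each item that the adversary takes from $S_1$, it must leave $\beta$ items in $S_0$ that are at least as heavy. The key lemma transfers this count from $w$ to $f$.

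**Lemma 2.** $f(R)\ge Q\,f(S_1)$.

*Proof.* Let $E_0=E\cap S_0$ and $E_1=E\cap S_1$. Since $|S_0|\ge\beta|E|$ and $\beta\ge1$,

$$|S_0\setminus E|\ge\beta\big(|E_0|+|E_1|\big)-|E_0|\ge\beta|E_1|.$$

No item of $E_1$ is heavier than an item of $S_0$, so $w(S_0\setminus E)\ge\beta\,w(E_1)$. Adding $w(S_1\setminus E)=w(S_1)-w(E_1)$ gives

$$w(R)\ \ge\ w(S_1)+(\beta-1)\,w(E_1). \tag{8}$$

Multiply by $\check\nu$, and apply (5) on the left and (7) on the right. As $S_1\subseteq R\cup E_1$, we have $f(E_1\mid R)\ge f(S_1)-f(R)$, and therefore

$$f(R)\ \ge\ \rho\big[f(S_1)+(\beta-1)f(E_1\mid R)\big]\ \ge\ \rho\big[\beta f(S_1)-(\beta-1)f(R)\big].$$

Solving for $f(R)$ proves the lemma. ∎

**Main result.** The part of the benchmark inside $S_0$ survives, and the part outside $S_0$ was available to Greedy.

**Theorem 1.** *For every $E\subseteq S$ with $|E|\le\tau$, the output $S$ of Oblivious-Greedy satisfies*

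$$f(S\setminus E)\ \ge\ \frac{\theta\,Qg}{1+Qg}\ f\big(\mathrm{OPT}_{(k-\tau,V\setminus E)}\big).$$

*Proof.* Let $O=\mathrm{OPT}_{(k-\tau,V\setminus E)}$. Since $O$ avoids $E$, we have $O\cap S_0\subseteq R$. Lemma 1 with $X=O\setminus S_0$ and $n=k-\tau$, followed by Lemma 2, gives $Qg\,f(O\setminus S_0)\le Qf(S_1)\le f(R)$. Hence, by (4),

$$\theta\,Qg\,f(O)\ \le\ Qg\,f(O\cap S_0)+Qg\,f(O\setminus S_0)\ \le\ (Qg+1)f(R).\qquad∎$$

The main theorem of [9] is the limit of this bound as $k\to\infty$, with a constant $P\le Q$ in place of $Q$. The gap between $P$ and $Q$ absorbs the rounding, so no error term is needed.

**Corollary 1** (Theorem 1 of [9])**.** *Fix $c\in(0,1)$ and $\beta>1$. Let $\tau=\lceil ck\rceil$, assume $\lceil\beta\tau\rceil\le k$, and let $E_S^*$ be a worst-case deletion from $S$. Put*

$$P=\frac{(\beta-1)\check\nu(1-\check\alpha)}{1+(\beta-1)\check\nu(1-\check\alpha)},\qquad g_\infty=1-e^{-\gamma\frac{1-\beta c}{1-c}}.$$

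*For all $k$ above a threshold that depends only on $\beta$ and $c$,*

$$f(S\setminus E_S^*)\ \ge\ \frac{\theta Pg_\infty}{1+Pg_\infty}\ f\big(\mathrm{OPT}_{(k-\tau,V\setminus E_S^*)}\big).$$

*Proof.* The assumptions imply $\tau<k$ and $\beta c\le1$. The ratio $(k-\lceil\beta\tau\rceil)/(k-\tau)$ is non-negative and tends to $s=(1-\beta c)/(1-c)$, so it is at least $(1-1/\beta)s$ for large $k$. The function $x\mapsto1-e^{-\gamma x}$ is non-decreasing, concave and zero at the origin, so $g\ge(1-1/\beta)g_\infty$. Since $P=(1-1/\beta)Q$, we get $Qg\ge Pg_\infty$. Theorem 1 now gives the claim, because $x/(1+x)$ is increasing. ∎

**Remark 1.** Suppose the ratios are fixed with $\rho>0$, while $\beta\to\infty$ and $\beta\tau=o(k)$. Then $Q\to1$ and $g\to1-e^{-\gamma}$, and the factor in Theorem 1 tends to $\theta(1-e^{-\gamma})/(2-e^{-\gamma})$. This recovers Remark 2 of [9].

**Interpretation.** Several ingredients above are inherited. Splitting the benchmark along $S_0$ comes from [4, 5] and [9, Lemma 3]. Comparing the survivors of $S_0$ with the deleted items of $S_1$ through their singleton values comes from [6] and [9, Lemma 4].

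What changes is the form of that comparison. Eq. (8) keeps the weight of all the survivors, and it charges the deletions in $S_0$ and $S_1$ to one common budget. Passing from $w$ to $f$ then gives a linear inequality between $f(R)$ and $f(S_1)$ alone. No ratio $\mu$ has to be introduced or eliminated, and no bounds have to be balanced. The proof also uses one optimal set where [9] uses three.

At $\beta=1$, the default in the experiments of [9], we have $P=0$ but $Q=\rho$. A submodular function with curvature $\kappa$ has $\rho\ge1-\kappa$ [6, Lemma 1], so Lemma 2 also accounts for the factor $1-\kappa$ in [6]. Appendix A shows that Lemma 2 can hold with equality.

As in [9], the inverse curvature can be traded for the *subadditivity ratio* $\nu$. This is the largest number in $[0,1]$ with $w(A)\ge\nu f(A)$ for all $A$.

**Corollary 2.** *Theorem 1 remains true with $Q$ replaced by*

$$Q'=\frac{\theta\beta\check\nu\nu}{1+(\beta-1)\check\nu\nu}.$$

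The proof is in Appendix B. Replacing $\beta$ by $\beta-1$ in the numerator gives the bound derived in the proof of Corollary 1 of [9].

## 4 Conclusion

The guarantee of Oblivious-Greedy follows from a count of the surviving singletons, the classical greedy recurrence and one split of the benchmark. This route also improves the constant and covers $\beta=1$. We have shown that the key lemma can be tight, but we make no such claim for the overall factor in Theorem 1.

## Appendix

Theorem 1 and Corollary 1 do not depend on this appendix.

### A Equality in Lemma 2

Take integers $\beta\ge1$ and $m>\tau\ge1$, and let $|V|=k=\beta\tau+m$. Fix $E\subseteq V$ with $|E|=\tau$, and define

$$f(A)=|A\cap E|+\min\{|A\setminus E|,\ m-\tau\}.$$

This function is monotone and submodular, so $\check\alpha=0$. Every item has weight $1$, and $f(A)/|A|$ is smallest at $A=V\setminus E$. Hence $\rho=(m-\tau)/(k-\tau)$ and

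$$Q=\frac{\beta(m-\tau)}{(k-\tau)+(\beta-1)(m-\tau)}=\frac{m-\tau}{m}.$$

Break ties so that $S_0$ avoids $E$. Then $S=V$ and $E\subseteq S_1$, so $f(S_1)=m$ and $f(S\setminus E)=m-\tau=Qf(S_1)$.

### B Proof of Corollary 2

By (4) and monotonicity, $f(E_1)\ge\theta f(S_1)-f(R)$. Using (5), (8), the definition of $\nu$ and $\theta\le1$, we obtain

$$f(R)\ \ge\ \check\nu\nu\big[f(S_1)+(\beta-1)f(E_1)\big]\ \ge\ \check\nu\nu\big[\beta\theta f(S_1)-(\beta-1)f(R)\big].$$

Thus $f(R)\ge Q'f(S_1)$. The proof of Theorem 1 applies with this inequality in place of Lemma 2. ∎
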